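\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\nr}[2]{\|#1\|_{[#2]}}

\begin{document}

\title{Deinterleaving of Pulse Trains with Shared Symbols:\\ a Quasi-Polynomial Algorithm and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of recovering many independent emitters from one interleaved pulse train when their symbols overlap, or when the pulses carry no label at all. We give an algorithm that finds the number $m$ of emitters, their sub-alphabets and their individual laws. The emitters are stationary mixing processes and need not be Markov. Those that share a symbol are assumed to use it at comparable rates and to have pairwise separated histograms of time differences. For fixed separation, regularity and accuracy, and with the other parameters polynomial in $m$, the observation length and the running time are $m^{O(\log m)}$. They are polynomial when each symbol is shared by a bounded number of emitters. We also prove that a record of length $m^{\Omega(\log m)}$ is necessary, even to find a single emitter in a mixture of renewal processes.
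\end{abstract}

\section{Introduction}

A receiver records, during $T$ time slots, the pulses sent by $m$ independent emitters. Every pulse carries a symbol from a finite alphabet $\A$, and emitter $e$ uses the symbols of a sub-alphabet $A_e\subset\A$. The sub-alphabets may overlap in any way. In the extreme case $\A$ has one element and only arrival times are available. From the merged record we wish to find $m$, the sets $A_e$, and the law of each emitter.

This is the task of an Electronic Support Measure (ESM) receiver surrounded by radars, where a symbol stands for a frequency channel. If no channel is shared, the task amounts to finding a partition of $\A$. If channels are shared, no sorting of the pulses by symbol isolates an emitter, and the likelihood becomes a sum over exponentially many assignments of pulses to emitters.

The classical methods look for peaks in histograms of time differences \cite{mardia}. A second family models the order of the symbols by interleaved Markov chains. Batu, Guha and Kannan \cite{bgk} introduced this model, and Seroussi, Szpankowski and Weinberger \cite{ssw} proved the consistency of penalized likelihood for disjoint sub-alphabets. Overlaps have been handled by expectation maximization \cite{minot} and by variational inference \cite{bao}. An exact iteration has a cost exponential in $m$, and these methods are not proved to find the true emitters.

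A third family models arrival times by superposed renewal processes. Such superpositions and their inverse problems go back to Cox and Smith \cite{cox} and Ambartzumian \cite{amb}. Li, Ye and Tang \cite{lyt} estimate the sojourn law when it is common to all components, and Young, H{\o}st-Madsen and Nosal \cite{young} assign unlabeled pulses to a known number of sources. Our starting point is the work of Pinsolle, Goudet, Enderli, Lamprier and Hao \cite{pinsolle}. For Markov renewal emitters with disjoint sub-alphabets, they show that the best partition for a penalized likelihood score is asymptotically correct. Their guarantee requires an exhaustive search and gives no bound on $T$. They leave open the cases of shared symbols and of emitters that fall silent for a while.

Learning theory provides quantitative guarantees for mixtures in which each observation comes from one component. Tensor methods rely on rank conditions \cite{aghkt}, and Rabani, Schulman and Swamy \cite{rss} learn mixtures on a large domain from groups of draws known to come from the same component. A superposition offers no such groups, since every window contains pulses of all the emitters. Viewed as a single hidden Markov model, it has exponentially many states.

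In this paper we show that deinterleaving with shared symbols has quasi-polynomial complexity. Let $n$ bound the size of the problem, and let $w$ bound the number of emitters that use any one symbol. Under a pairwise separation assumption, our main result (Theorem~\ref{thm:upper}) recovers every emitter to accuracy $\varepsilon$ with observation length and running time $n^{O(\log(w/\varepsilon))}$. It needs no Markov property and no rank condition, and the number of emitters may be exponential in the length of their histograms. To our knowledge, no guarantee subexponential in $m$ was available for this problem, even for unlabeled renewal processes. Theorem~\ref{thm:lower} shows that $n^{\Omega(\log w)}$ slots are necessary for any method, so the exponent has the optimal order at fixed accuracy. The main idea is to turn the cumulants of the record into a complex-weighted mixture of nearly Poisson distributions, one per emitter, which are almost disjointly supported.

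Section~\ref{sec:model} defines the model and states the lower bound. Section~\ref{sec:scheme} builds the algorithm and states its guarantee. Section~\ref{sec:renewal} specializes it to renewal emitters, and Section~\ref{sec:discussion} discusses its limits. The main proofs are in the appendix.

\section{Mixture of stationary pulse trains}\label{sec:model}

\subsection{Emitters and their histograms}

Emitter $e$ is a stationary process $X^e=(X^e_{t,a})_{t\in\mathbb Z,a\in\A}$ with values in $\{0,1\}$ and $\sum_aX^e_{t,a}\le1$. Here $X^e_{t,a}=1$ means that $e$ sends symbol $a$ in slot $t$. The receiver observes the counts
\[
Y_{t,a}=\sum_{e=1}^mX^e_{t,a}+Z_{t,a},\qquad t\in\llbracket1,T\rrbracket,\ a\in\A .
\]
The spurious pulses $Z_{t,a}$ are Poisson variables with unknown means $\nu_a\ge0$. The processes $X^e$ and the variables $Z_{t,a}$ are all independent.

Let $\lambda_{e,a}=\PP(X^e_{0,a}=1)$ and $A_e=\{a:\lambda_{e,a}>0\}$, assumed non-empty. Fix a horizon $K\ge1$, and put $I=\llbracket1,K\rrbracket\times\A$ and $N^e=\sum_{j\in I}X^e_j$. For $a\in A_e$, let $P^e_a$ be the law of $(X^e_j)_{j\in I}$ given $X^e_{0,a}=1$. The rates and these conditional laws determine the law of the emitter on $K+1$ consecutive slots. The \emph{histogram} of $e$ after $a$ is the vector
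\[
u_{e,a}(j)=\PP(X^e_j=1\mid X^e_{0,a}=1),\qquad j\in I .
\]
It is the histogram of time differences that one would measure if $e$ were alone. Finally, the strong mixing coefficient $\mathrm{mix}_e(t)$ is the supremum of $|\PP(U\cap V)-\PP(U)\PP(V)|$ over events $U$ and $V$ determined by $X^e$ in the slots $\le0$ and $\ge t$ respectively.

The assumptions involve integers $n\ge2$ and $1\le w\le n$, and reals $L\ge1$ and $\delta\in(0,1]$.

\medskip\noindent{\bf Assumption $(\mathcal N)$.}
The quantities $m$, $|\A|$, $K$, $\nu_a$, $1/\lambda_{e,a}$ (for $a\in A_e$) and $\sum_{t\ge1}\mathrm{mix}_e(t)$ are at most $n$. Each symbol is used by at most $w$ emitters.

\medskip\noindent{\bf Assumption $(\mathcal R)$.}
We have $\E\,5^{N^e}\le\ee^L$, both under the stationary law and under each $P^e_a$. If $a\in A_e\cap A_f$, then $\lambda_{e,a}\le L\lambda_{f,a}$.

\medskip\noindent{\bf Assumption $(\cS)$.}
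A set $\A_0\subset\A$ of \emph{reference symbols} is given, for instance $\A_0=\A$, and it meets every $A_e$. If $a\in\A_0\cap A_e\cap A_f$, then either $X^e$ and $X^f$ have the same law or $\|u_{e,a}-u_{f,a}\|_1\ge\delta$.

\medskip
The first part of $(\mathcal R)$ says that the horizon covers a bounded number of pulses of any \emph{one} emitter. It does not limit the density of the merged record. Assumption $(\cS)$ is a condition on pairs only, and it allows several copies of the same radar.

\subsection{Necessary observation length}

We call a list of emitters, together with the means $\nu_a$, a \emph{scene}. Two scenes with no emitter in common can be very hard to tell apart.

\begin{theorem}\label{thm:lower}
Let $K$ be a large multiple of $8$, let $m=w=2^{K/2}$, and let $n\ge m$. There are two scenes, each with one symbol and $m$ renewal emitters with bounded sojourn times, such that:
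\begin{itemize}
\item both satisfy $(\mathcal N)$, $(\mathcal R)$ and $(\cS)$ with $L=2$ and $\delta=1/100$, and all $2m$ histograms are at pairwise distance at least $\delta$;
\item the spurious pulses have mean $0$ if $n=m$, and mean $n$ otherwise;
\item for $T\le n^{(\log_2w)/300}$, the total variation distance between the laws of the two records tends to $0$ as $K\to\infty$, uniformly in $n$ and $T$.
\end{itemize}
\end{theorem}

From such a record, no method can produce a vector within $\delta/3$ of even one true histogram with probability $2/3$ in both scenes. The proof (Appendix~\ref{app:lower}) matches many moments of the two scenes, as in lower bounds for Gaussian mixtures \cite{rv}. It must also control the whole dependent trajectory, which is much longer than any polynomial in $m$.

\section{Deinterleaving Scheme}\label{sec:scheme}

We first identify sums over the emitters that can be estimated from the record. We then combine them into a mixture, and finally separate its components.

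\subsection{Estimation of power sums}

With variables $h=(h_j)_{j\in I}$, define the power series
\[
G_e(h)=\E\prod_{j\in I}(1+h_jX^e_j),\qquad
G_{e,b}(h)=\E\Big[\prod_{j\in I}(1+h_jX^e_j)\,\Big|\,X^e_{0,b}=1\Big],\qquad
p_{e,b}=\lambda_{e,b}\frac{G_{e,b}}{G_e},
\]
with $p_{e,b}=0$ for $b\notin A_e$. The coefficients of $G_{e,b}(z-1)$ in the variables $z_j$ are the probabilities of $P^e_b$.

The series $p_{e,b}$ determine all the others. Let $(\tau^th)_{l,b}=h_{l+t,b}$ if $l+t\le K$, and $0$ otherwise. Adding the slots $K,K-1,\dots,1$ one at a time and using stationarity gives
\begin{equation}\label{eq:rebuild}
\lambda_{e,b}=p_{e,b}(0),\qquad
G_e(h)=\prod_{t=1}^K\Big(1+\sum_bh_{t,b}\,p_{e,b}(\tau^th)\Big),\qquad
G_{e,b}=\frac{p_{e,b}\,G_e}{\lambda_{e,b}}.
\end{equation}

Now let $\Gamma(y,h)=\E\prod_b(1+y_b)^{Y_{0,b}}\prod_{j\in I}(1+h_j)^{Y_j}$. An emitter sends at most one pulse in slot $0$, so independence gives
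\begin{equation}\label{eq:log}
\log\Gamma(y,h)=\log\Gamma(0,h)+\sum_b\nu_by_b+\sum_e\log\Big(1+\sum_by_b\,p_{e,b}(h)\Big).
\end{equation}
For $k\in\mathbb N^{\A}$ with $|k|=\sum_bk_b\ge2$, the coefficient of $y^k$ in \eqref{eq:log} is $(-1)^{|k|-1}(|k|-1)!/\prod_bk_b!$ times the \emph{power sum}
\[
\Sigma_k(h)=\sum_e\prod_bp_{e,b}(h)^{k_b}.
\]
The spurious pulses have disappeared. For one symbol and $h=0$, these are the power sums familiar from the study of sums of independent indicators \cite{dp}. We say that the coefficient of $h^\alpha$ in $\Sigma_k$ has \emph{order} $|k|+|\alpha|$.

Each coefficient of $\Gamma$ is the expectation of a product of binomial coefficients of the counts. We estimate it by its average over all windows of $K+1$ slots, and then take the formal logarithm.

\begin{proposition}\label{prop:moments}
Assume $(\mathcal N)$, and let $d\ge2$ and $\xi\in(0,1]$. The estimates of the coefficients of order at most $d$ of the power sums are computed in $T(nd)^{O(d)}$ operations. They all have error at most $\xi$, except with probability $(nd)^{O(d)}/(\xi^2T)$.
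\end{proposition}

In particular we obtain estimates $\hat S_2$ and $\hat S_3$ of $S_2=\sum_e\lambda_{e,b}^2$ and $S_3=\sum_e\lambda_{e,b}^3$. We discard the symbol $b$ if $\hat S_2<1/(2n^2)$, and otherwise set $\Lambda_b=2L\hat S_3/\hat S_2$. If $\xi\le1/(3n^3)$, this discards exactly the unused symbols, and $\hat S_3/\hat S_2$ is within a factor $2$ of $S_3/S_2$, which is a weighted mean of the rates. By $(\mathcal R)$,
\begin{equation}\label{eq:scale}
\Lambda_b/(4L^2)\le\lambda_{e,b}\le\Lambda_b\qquad\text{for all $e$ with }b\in A_e.
\end{equation}

\subsection{From a superposition to a mixture}

Given a target accuracy $\varepsilon\in(0,1/2]$, the scheme uses the parameters
\begin{equation}\label{eq:parameters}
\begin{gathered}
s=\frac{\delta}{400L^3},\quad \gamma=\frac{s^2}{1000L},\quad \eta=\frac{\gamma}{2000L^2},\quad
\omega=\frac{\gamma}{8L},\quad \rho=\frac{\eta\omega}{2},\quad c=\frac1{64L^4},\\
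d_0=\Big\lceil2L+\log_2\frac2\varepsilon\Big\rceil,\quad
M=\Big(\frac{100wL}{\varepsilon s}\Big)^4\Big(\frac2\rho\Big)^{d_0},\quad
r=\frac{\log M}{\gamma},\quad \beta=\frac r\eta,\quad D=\lceil20\beta\rceil .
\end{gathered}
\end{equation}
The cost is governed by $D$, and $D\le(2L/\delta)^{O(1)}\log(w/\varepsilon)$.

Fix a reference symbol $a$ that was not discarded. Add one variable $h_*$, put $J=I\cup\{*\}$, and define
\[
q_e=\frac{p_{e,a}}{\Lambda_a},\qquad
\varphi_e=q_e\cdot\Big(1+h_*+\sum_{(t,b)\in I}h_{t,b}\,p_{e,b}\Big).
\]
If $a\notin A_e$, both series vanish. If $a\in A_e$, the coefficient of $h_{t,b}$ in $G_{e,a}/G_e$ is $u_{e,a}(t,b)-\lambda_{e,b}$, and therefore
\begin{equation}\label{eq:phi}
\varphi_e(h)=\theta_e+\langle x_e,h\rangle+(\text{terms of degree}\ge2),\qquad
\theta_e=\frac{\lambda_{e,a}}{\Lambda_a},\quad x_e=\theta_e\,(u_{e,a},1)\in\mathbb R_+^J .
\end{equation}
The central objects are
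\begin{equation}\label{eq:F}
F=\sum_eq_e^2\exp(\ii\beta\varphi_e),\qquad H_b=\sum_ep_{e,b}\,q_e^2\exp(\ii\beta\varphi_e).
\end{equation}
Because of the factor $q_e^2$, expanding the exponentials expresses them through the power sums. We define their estimates $\hat F$ and $\hat H_b$ by stopping the exponential series at order $D$, deleting the monomials in $h$ of degree above $D$, and inserting the estimated power sums.

For a series $f(h)$, write $f^\sharp(z)=f(-\ii\eta(z-1))$, expanded in powers of $z$. By \eqref{eq:phi}, emitter $e$ contributes to $F^\sharp$ approximately
\[
\theta_e^2\,\ee^{\ii\beta\theta_e}\exp\big(r\langle x_e,z-1\rangle\big).
\]
Up to a weight, this is the generating function of independent Poisson variables with means $rx_e(j)$. Its coefficients concentrate around $rx_e$, so different emitters occupy different regions of $\mathbb N^J$. The exponent in \eqref{eq:F} is taken imaginary so that the weights have comparable moduli. With a real exponent, the emitters of highest rate would hide the others.

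\subsection{Separating the components}

Give each index $\alpha\in\mathbb N^J$ the \emph{weight} $|\hat F^\sharp_\alpha|$, the modulus of the coefficient of $z^\alpha$. We use the following greedy procedure twice.

\medskip\noindent{\bf Procedure \textsc{Group}.}
The input is a point $v(\alpha)\in\mathbb R^J$ for each index of positive weight, and a seminorm. As long as possible, choose a remaining index $\alpha_0$ such that the remaining indices with $v(\alpha)$ within $2s$ of $v(\alpha_0)$ have total weight at least $c$. Declare $v(\alpha_0)$ a \emph{centre}, and remove all indices with $v(\alpha)$ within $4s$ of it.

\medskip
A typical index may have far fewer than $|J|$ non-zero entries, so $\alpha/r$ need not be close to $x_e$ in $\ell^1$. The first call therefore uses the $\ell^1$ norm with the points
\begin{equation}\label{eq:ratio}
v_j(\alpha)=\operatorname{Re}\frac{(\partial_j\hat F^\sharp)_\alpha}{r\hat F^\sharp_\alpha},\qquad j\in J,
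\end{equation}
which would equal $x_e(j)$ for a single exact Poisson component. Let $\cF$ be the family of sets $\{j:v_j>v'_j\}$, where $v$ and $v'$ range over the resulting centres. These are the Scheff\'e sets of density estimation \cite{dl}. Put
\[
|x|_{\cF}=\max_{S\in\cF}\Big|\sum_{j\in S}x_j\Big| .
\]
The second call uses the points $\alpha/r$ and this seminorm. The \emph{cell} of one of its centres $v$ is the set of all $\alpha\in\mathbb N^J$ with $|\alpha/r-v|_{\cF}\le4s$. Restricting \eqref{eq:F} to a cell isolates one emitter and its copies, and a division gives $p_{e,b}$. Algorithm~\ref{alg} collects the steps. It stops with a failure if it meets a division by zero or a multiplicity above $w$.

\begin{algorithm}
\caption{Deinterleaving with shared symbols}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: the record $Y$, the set $\A_0$ in a fixed order, and $K,L,\delta,w,n,\varepsilon$.
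\State Estimate the power sums up to order $3D+3$, discard unused symbols, and compute the $\Lambda_b$.
\For{each remaining $a\in\A_0$}
\State Compute $\hat F$ and the $\hat H_b$.
\State Run \textsc{Group} on the points \eqref{eq:ratio} with $\|\cdot\|_1$, and form $\cF$.
\State Run \textsc{Group} on the points $\alpha/r$ with $|\cdot|_{\cF}$, and form the cells.
\For{each cell $C_e$}
\State Define $\hat F_e$, $\hat H_{e,b}$ by letting $\hat F_e^\sharp$, $\hat H_{e,b}^\sharp$ be the parts of $\hat F^\sharp$, $\hat H_b^\sharp$ indexed by $C_e$.
\State $\hat p_{e,b}\gets\hat H_{e,b}/\hat F_e$ at $h_*=0$, and $\hat\lambda_{e,b}\gets\operatorname{Re}\hat p_{e,b}(0)$.
\State $\hat A_e\gets\{b:\hat\lambda_{e,b}>\Lambda_b/(8L^2)\}$, and $\hat m_e\gets$ the integer nearest to $|\hat F_e(0)|\Lambda_a^2/\hat\lambda_{e,a}^2$.
\State For $b\in\hat A_e$, compute $\hat G_{e,b}$ from \eqref{eq:rebuild} and keep its terms of degree at most $d_0$.
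\State Substitute $h=z-1$ in them, and let $\hat P^e_b$ be the array of coefficients.
\State If $a$ is the first symbol of $\hat A_e\cap\A_0$, output $\hat m_e$ copies of $(\hat A_e,\hat\lambda_e,\hat P^e)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Assume $(\mathcal N)$, $(\mathcal R)$ and $(\cS)$, let $\varepsilon\in(0,1/2]$ and $n\ge\max(L,1/\delta,1/\varepsilon)$, and put
\[
T_0=n^{(2L/\delta)^C\log(w/\varepsilon)}.
\]
Algorithm~\ref{alg} performs at most $T\,T_0$ arithmetic operations. With probability at least $1-T_0/T$ it outputs exactly $m$ items, and they can be matched with the emitters so that, for all $e$ and all $b\in A_e$,
\[
\hat A_e=A_e,\qquad|\hat\lambda_{e,b}-\lambda_{e,b}|\le\varepsilon\lambda_{e,b},\qquad\|\hat P^e_b-P^e_b\|_1\le\varepsilon .
\]
\end{theorem}

The two theorems match. By the Cauchy--Schwarz inequality and $N^2\le5^N$, we have $\|u_{e,a}-u_{f,a}\|_1^2\le2\ee^L\|P^e_a-P^f_a\|_1$. An output as above, with $\varepsilon$ a small constant, thus distinguishes the scenes of Theorem~\ref{thm:lower}. For fixed $L\ge2$, $\delta\le1/100$ and small $\varepsilon$, the worst-case observation length is therefore $n^{\Theta(\log w)}$ for large $w$.

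\section{Application to renewal process mixtures}\label{sec:renewal}

For unlabeled renewal emitters, the separation can be stated directly on the sojourn laws.

\begin{corollary}
Fix $R\ge1$ and $\delta\in(0,1]$. Consider $m$ stationary renewal emitters that use one common symbol and satisfy $(\mathcal N)$. Suppose that their sojourn times lie in $[K/R,K]$, and that any two sojourn laws are equal or at $\ell^1$ distance at least $\delta$. For $1/n\le\varepsilon\le1/2$, with probability $0.99$, one can find $m$ exactly and every sojourn law within $\varepsilon$ in $\ell^1$, with observation length and running time $n^{O(\log(w/\varepsilon))}$.
\end{corollary}

\begin{proof}
We have $N^e\le\lceil R\rceil$ and the rates lie in $[1/K,R/K]$, so $(\mathcal R)$ holds with $L=2\lceil R\rceil$. Let $Q_e(x)$ be the generating function of the sojourn law. The coefficients of degrees $1,\dots,K$ of $U_e=1/(1-Q_e)$ form the histogram. The identity $Q_e-Q_f=(1-Q_e)(U_e-U_f)(1-Q_f)$, taken modulo $x^{K+1}$, shows that $(\cS)$ holds with $\delta/4$. The sojourn law is the law of the first pulse under $P^e_a$, so Theorem~\ref{thm:upper} gives the result, after enlarging $n$ by a constant factor if needed.
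\end{proof}

For Markov renewal emitters with sojourn times at most $K$, the joint law of the next symbol and of the sojourn time is also a marginal of $P^e_b$. Under our assumptions, Theorem~\ref{thm:upper} thus estimates the model of \cite{pinsolle} without requiring disjoint sub-alphabets. For fixed $L$, $\delta$ and $\varepsilon$, it does so in polynomial time whenever $w$ is bounded, however large $m$ is. In the disjoint case, taking $w=K=\delta=1$, $L=2$ and $\varepsilon=1/2$ gives the partition in time $n^{O(1)}$ under $(\mathcal N)$ alone.

Since no Markov property is used, emitters with hidden silent states are allowed. So are independently missed pulses, in which case the assumptions and conclusions refer to the trains actually received. Continuous arrival times are covered by choosing slots shorter than the smallest sojourn time.

\section{Discussion and Perspectives}\label{sec:discussion}

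We have shown that pairwise differences between histograms suffice to recover any number of emitters from their superposition, together with their full laws on the horizon. The price of sharing a symbol among $w$ emitters is a factor of order $\log w$ in the exponent, and this price cannot be avoided.

The result is a complexity bound. The constants in \eqref{eq:parameters} are very large, and we do not propose Algorithm~\ref{alg} as a practical receiver. It relies on counting the pulses that fall in the same slot. It recovers laws and does not label individual pulses, which is impossible in general, for example for two identical memoryless emitters.

Two questions seem natural. The first is whether the dependence on $1/\varepsilon$ can be made polynomial with an absolute exponent. The second is whether $(\cS)$ can be weakened to a separation of the full laws, so as to cover distinct emitters that have the same histogram after a reference symbol.

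\newpage
\appendix

\noindent The proofs below use the following norms. For a series $f=\sum_\alpha f_\alpha h^\alpha$, let $\nr fR=\sum_\alpha|f_\alpha|R^{|\alpha|}$. This norm is submultiplicative. If $f$ has no term of degree below $k$, then
\begin{equation}\label{eq:shrink}
\nr fR\le(R/R')^k\nr f{R'}\qquad\text{for }R\le R'.
\end{equation}
The \emph{mass} of $f$ on a set of indices is the sum of the $|f_\alpha|$ over that set.

\section{Proof of Theorem 1}\label{app:lower}

Put $\lambda=1/(10K)$, $k=\lfloor K/100\rfloor$ and $m_0=2^{K/8}=m^{1/4}$. Note that $T\le n^{K/600}$ and $K\le2\log_2n$. We first allow unbounded sojourn times, and truncate them at the end.

\subsection{The two scenes}

For a word $\sigma\in\{0,1\}^K$, let $v(t)=\lambda\sigma_t$ for $1\le t\le K$ and $v(t)=0$ for $t>K$. Let $u(t)=\lambda+v(t)$.

\begin{proposition}
There is a stationary renewal process $X$ of rate $\lambda$ with $\PP(X_t=1\mid X_0=1)=u(t)$ for all $t\ge1$. Its hazard function $g$ takes values in $[\lambda/2,3\lambda]$.
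\end{proposition}

\begin{proof}
Define $f$ by the renewal equation $f(t)=u(t)-\sum_{1\le l<t}f(l)u(t-l)$. Let $S(t)=1-\sum_{1\le l\le t}f(l)$ and $g(t)=f(t)/S(t-1)$. Then
\[
f(t)=\lambda S(t-1)+v(t)-\sum_{1\le l<t}f(l)v(t-l).
\]
Suppose that $g(l)\in[\lambda/2,3\lambda]$ for $l<t$. Then $S(t-1-K)\le(1-3\lambda)^{-K}S(t-1)\le\frac{10}7S(t-1)$. The last sum therefore lies between $0$ and $\frac37\lambda S(t-1)$. Also $0\le v(t)\le\frac{10}7\lambda S(t-1)$, because $S(t-1-K)=1$ for $t\le K$. Hence $g(t)\in[\lambda/2,3\lambda]$. By induction, $f$ is a probability distribution with hazard $g$ and renewal sequence $u$. The rate is $\lim u(t)=\lambda$ by the renewal theorem.
\end{proof}

We realize $X$ from independent uniform variables $(U_t)_{t\in\mathbb Z}$ on $[0,1]$. There is a pulse at $t$ if and only if $U_t\le g(l)$, where $l$ is the time since the previous pulse. Call $t$ \emph{forced} if $U_t\le\lambda/2$. A forced slot contains a pulse whatever the past, so this rule defines the stationary process. It also gives $\mathrm{mix}(t)\le2(1-\lambda/2)^t$. The bound $g\le3\lambda$ gives $\E\,5^N\le(1+12\lambda)^K\le\ee^{1.2}$, conditionally on any past.

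We choose the words by the Gilbert--Varshamov argument. Hamming balls of radii $K/10$ and $K/100$ contain at most $2^{0.47K}$ and $2^{0.09K}$ words. Take a uniform binary generator matrix of size $(K/8)\times K$. The probability that a non-zero message is encoded with weight below $K/10$ is at most $2^{K/8+0.47K-K}$. The probability that the dual code contains a non-zero word of weight at most $k$ is at most $2^{0.09K-K/8}$. For large $K$, there is thus a linear code $\mathcal C$ with $m_0$ words, minimum distance at least $K/10$ and dual distance above $k$. By the last property, any $k$ coordinates of a uniform word in any coset of $\mathcal C$ are independent fair bits.

Take a maximal union of cosets with minimum distance at least $K/10$. Every word is within $K/10$ of this union, since otherwise its coset could be added. The union therefore has at least $2^{0.53K}\ge2m$ words. Give $m/m_0$ of its cosets to the first scene and $m/m_0$ others to the second, with one emitter per word. Any two histograms differ by at least $\lambda K/10=1/100$, and the three assumptions hold for large $K$.

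We pass from the first scene to the second by replacing one coset at a time. In each replacement, call \emph{background} the sum of the unchanged emitters and the spurious pulses.

\subsection{Independent noise in the background}

We extract fair bits from the background, in the manner of the Bernoulli part decomposition \cite{dm}. Let $n_0=\lfloor n\lambda^3/32\rfloor$.

Suppose that $n=m$. Call a slot $t$ \emph{free} for an emitter if $t-1$ and $t+1$ are forced and $|U_t-g(1)|\le\lambda/4$. This has probability $\lambda^3/8$. Since $g(1)=u(1)\ge\lambda$, a free slot is not forced. Condition on the set of free slots and on the $U_t$ at all other slots. The emitter is then determined outside its free slots, and its values at the free slots are independent fair bits.

The background has at least $m/2$ independent emitters. A binomial or Poisson variable of mean $\mu$ is below $\mu/2$ with probability at most $\ee^{-\mu/8}$. So each slot receives at least $n_0$ fair bits, except with probability $\exp(-n\lambda^3/128)$. If $n>m$, the same bound follows by writing each $Z_t$ as the sum of a Poisson number of fair bits, this number having mean $2n$, and conditioning on these numbers.

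In both cases, outside a set of conditionings of probability $T\exp(-n\lambda^3/128)$, the background is conditionally the sum of independent $\mathrm{Binomial}(n_0,1/2)$ variables, one per slot, and an independent remainder. Adding this remainder cannot increase a total variation distance. It suffices to compare two cosets in the presence of the binomial noise.

\subsection{Replacing one coset}

\begin{proposition}\label{prop:delta}
Let $G$ and $G'$ be the products of $\E\prod_{t=1}^T(1+h_tX_t)$ over the emitters of two cosets. Then $G'=G\prod_{t=1}^T\exp(m_0\Delta_t)$, where $\nr{\Delta_t}2\le1$ and every monomial of $\Delta_t$ has at least $k$ factors $h_l$ with $t-kK\le l\le t$, counted with multiplicity.
\end{proposition}

\begin{proof}
For one emitter, let $G_t=\E\prod_{1\le l\le t}(1+h_lX_l)$ and $\psi_t=\E[X_t\prod_{1\le l<t}(1+h_lX_l)]$. Expand the products according to the last factor $h_lX_l$ selected. The renewal property gives
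\[
G_{t-1}=1+\sum_{l<t}h_l\psi_l,\qquad
\psi_t=\lambda+\sum_{l<t}u(t-l)h_l\psi_l=\lambda G_{t-1}+\sum_{l<t}v(t-l)h_l\psi_l .
\]
With $p_t=\psi_t/G_{t-1}$, we obtain $G_T=\prod_t(1+h_tp_t)$ and
\begin{equation}\label{eq:rec}
p_t=\lambda+\sum_{\max(1,t-K)\le l<t}v(t-l)\,h_lp_l\prod_{j=l}^{t-1}(1+h_jp_j)^{-1}.
\end{equation}
Three facts follow from \eqref{eq:rec} by induction on $t$.
\begin{itemize}
\item We have $\nr{p_t}2\le2\lambda$, since $K\lambda\cdot4\lambda\cdot(1-4\lambda)^{-K}\le\lambda$.
\item Each coefficient of degree $d$ in $p_t$ is a polynomial of degree at most $d$ in $\sigma$, since each factor $v$ comes with a factor $h$.
\item The indices occurring in a monomial of $p_t$, together with $t$, form a set with maximum $t$ in which consecutive elements differ by at most $K$.
\end{itemize}
The last two facts pass to $\log(1+h_tp_t)$, and the first gives $\nr{\log(1+h_tp_t)}2\le1/2$. Let $\Delta_t$ be the mean of this series over the second coset minus its mean over the first. A polynomial of degree at most $k$ in $\sigma$ has the same mean on both cosets. So every monomial of $\Delta_t$ has degree above $k$, and its $k$ largest indices lie in $[t-kK,t]$.
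\end{proof}

Substitute $h=z-1$, so that $G$ and $G'$ become probability generating functions, and let $\|\cdot\|_1$ be the $\ell^1$ norm of the coefficients in $z$. Put
\[
j_0=\Big\lfloor\frac{n_0}{m_0k(kK+1)}\Big\rfloor,\qquad
V_t=\prod_{\max(1,t-kK)\le l\le t}\Big(\frac{1+z_l}2\Big)^{kj_0}.
\]
For large $K$ we have $j_0\ge\sqrt n$. The generating function $V$ of the binomial noise is $\prod_tV_t^{m_0}$ times another probability generating function.

By unimodality of the binomial law, $\|(z-1)((1+z)/2)^{j_0}\|_1$ is twice its largest probability, which is at most $2/\sqrt{j_0}$. Apply this to $k$ factors of a monomial $h^\alpha$ of $\Delta_t$, and bound each other factor by $2$. This gives $\|h^\alpha V_t\|_1\le2^{|\alpha|}n^{-k/4}$, and so $\|\Delta_tV_t\|_1\le n^{-k/4}$. Since $\|\Delta_t\|_1\le1$, it follows that $\|\ee^{\Delta_t}V_t-V_t\|_1\le2n^{-k/4}$. By Proposition~\ref{prop:delta}, for large $K$,
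\[
\|G'V-GV\|_1\le\Big\|\prod_t(\ee^{\Delta_t}V_t)^{m_0}-\prod_tV_t^{m_0}\Big\|_1
\le(1+2n^{-k/4})^{Tm_0}-1\le4Tm_0n^{-k/4}.
\]
Summing over the $m/m_0$ replacements, the distance between the two records is at most
\[
2Tm\,n^{-k/4}+Tm\exp(-n\lambda^3/128).
\]
This tends to $0$, because $Tm\le n^{1+K/600}$ and $k/4\ge K/400-1/4$.

Finally, set $g(n)=1$ for every emitter, so that the sojourn times lie in $\llbracket1,n\rrbracket$. The histograms and the mixing bound are unchanged. The old and new emitters agree on $\llbracket1,T\rrbracket$ unless $n-1$ consecutive slots of $\llbracket-n,T\rrbracket$ are not forced. This has probability at most $(T+n)(1-\lambda/2)^{n-1}$, which is $n^{-\omega(K)}$ uniformly for $T\le n^{K/600}$. Hence the distance still tends to $0$, the rates are $\lambda(1+o(1))$, and $\E\,5^N\le\ee^2$. This proves Theorem~\ref{thm:lower}. \qed

\section{Proof of Proposition 1}

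\begin{proof}
We use two standard facts \cite{bradley}. The strong mixing coefficient of a family of independent processes is at most the sum of their coefficients. Bounded real variables $U$ and $V$, measurable with respect to $\sigma$-fields with mixing coefficient $\mu$, satisfy $|\mathrm{Cov}(U,V)|\le4\mu\|U\|_\infty\|V\|_\infty$.

We may assume $T\ge2K$. Fix a multi-index $\alpha$ on $\llbracket0,K\rrbracket\times\A$ with $|\alpha|\le d$, and let $W_t=\prod_{l,b}\binom{Y_{t+l,b}}{\alpha_{l,b}}$. Given the emitters, the counts are independent, and each is a constant at most $n$ plus a Poisson variable of mean at most $n$. A Poisson variable of mean $\nu$ has $k$-th moment at most $(\nu+k)^k$. Hence $\E[W_t^2\mid X]\le(2n+2d)^{2d}$.

For $t>K$, the variables $W_0$ and $W_t$ are conditionally independent given the emitters. Their covariance is that of their conditional means, so its modulus is at most $4(2n+2d)^{2d}\sum_e\mathrm{mix}_e(t-K)$. The average of the $W_t$ thus has variance $(nd)^{O(d)}/T$.

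Let $R=1/(20n^3)$, let $\Gamma_d$ be $\Gamma$ truncated at degree $d$, and let $\hat\Gamma_d$ be its estimate. There are $n^{O(d)}$ coefficients. By Chebyshev's inequality, $\nr{\hat\Gamma_d-\Gamma_d}R\le\xi R^d/(4d)$ except with probability $(nd)^{O(d)}/(\xi^2T)$. Moreover
\[
\nr{\Gamma-1}R\le\exp\big(R(K+1)(m+n|\A|)\big)-1\le1/4 .
\]
The logarithm is $2$-Lipschitz on the ball $\nr{f-1}R\le1/2$. Each coefficient of $\log\Gamma$ of degree at most $d$ is therefore estimated within $\xi/d$. Passing to the power sums multiplies the error by $\prod_bk_b!/(|k|-1)!\le d$. All computations are on polynomials with $n^{O(d)}$ coefficients, which gives the stated cost.
\end{proof}

\section{Proof of Theorem 2}

We work on the event of Proposition~\ref{prop:moments} with $d=3D+3$ and $\xi=n^{-C'D}$, where $C'$ is a large absolute constant. Since $D\le n^{O(1)}$, this event fails with probability $n^{O(D)}/T\le T_0/T$. On it \eqref{eq:scale} holds, and the rest of the proof is deterministic.

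Fix a used reference symbol $a$. Group the emitters that use $a$ into \emph{types} according to their law. From now on $e$ and $f$ denote types, and $m_e$ is the number of emitters of type $e$, so that $\sum_em_e\le w$. Put
\[
F_e=m_eq_e^2\exp(\ii\beta\varphi_e),\qquad \ell_b=n^{-2}+\sum_em_e\lambda_{e,b}.
\]
Then $F=\sum_eF_e$ and $H_b=\sum_ep_{e,b}F_e$. We use $M\ge(100wL/(\varepsilon s))^4$ without comment to absorb small factors. The change of variables satisfies
\begin{equation}\label{eq:change}
\nr{g^\sharp}R\le\nr g{\eta(1+R)},\qquad \nr g\rho\le\nr{g^\sharp}{1+\rho/\eta}.
\end{equation}

\subsection{Estimation of the mixture}

Let $\rho_0=1/(4L)$. Assumption $(\mathcal R)$ and Jensen's inequality give $\E N^e\le L$ and $\E(1+\rho_0)^{N^e}\le\E\,5^{\rho_0N^e}\le\ee^{1/4}<1.3$, under the stationary and the conditional laws. Thus $\nr{G_{e,b}/G_e}{\rho_0}\le1.3/0.7\le2$. Since $K\sum_b\lambda_{e,b}=\E N^e\le L$, we obtain
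\begin{equation}\label{eq:basic}
\nr{p_{e,b}}{\rho_0}\le2\lambda_{e,b},\qquad\nr{q_e/\theta_e-1}{\rho_0}\le1,\qquad\nr{\varphi_e}{\rho_0}\le4,\qquad\|x_e\|_1\le2L .
\end{equation}
For distinct types,
\[
\theta_e\|u_{e,a}-u_{f,a}\|_1\le\|\theta_eu_{e,a}-\theta_fu_{f,a}\|_1+L|\theta_e-\theta_f|\le L\|x_e-x_f\|_1 .
\]
As $\theta_e\ge1/(4L^2)$, Assumption $(\cS)$ gives
\begin{equation}\label{eq:sep}
\|x_e-x_f\|_1\ge100s .
\end{equation}

\begin{proposition}\label{prop:estF}
We have $\nr{\hat F^\sharp-F^\sharp}2\le M^{-50}$ and $\nr{\hat H_b^\sharp-H_b^\sharp}2\le\ell_bM^{-50}$.
\end{proposition}

\begin{proof}
By \eqref{eq:change}, it suffices to bound the errors in the variables $h$ at radius $3\eta\le\rho_0/2$. Stopping the exponential series changes $F_e$ by at most $4m_e\sum_{k>D}(4\beta)^k/k!\le4m_e2^{-D}\ee^{8\beta}$. By \eqref{eq:shrink}, deleting the degrees above $D$ costs at most $4m_e2^{-D}\ee^{4\beta}$ more. The total is at most $8m_e\ee^{-5\beta}\le m_eM^{-52}$. For $p_{e,b}F_e$, these bounds are multiplied by $2\lambda_{e,b}$.

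After the first truncation, the term of an emitter is a polynomial in $h$ and in the $p_{e,b}$, and this polynomial is the same for all emitters. Its monomials have degrees between $2$ and $2D+3$ in the $p_{e,b}$. The moduli of its coefficients sum to $n^{O(D)}$, since $\Lambda_a\ge1/n$. After the second truncation, only coefficients of order at most $3D+3$ of the power sums occur. Estimating them causes an error $n^{O(D)}\xi$. This is at most $n^{-2}M^{-51}$ for large $C'$, because $M\le\ee^D$.
\end{proof}

\subsection{Concentration of the components}

For a non-empty family $\mathcal G$ of subsets of $J$, let $\cD_e(\mathcal G)=\{\alpha\in\mathbb N^J:|\alpha/r-x_e|_{\mathcal G}\le s\}$. Let $\mu_e=\nr{F_e^\sharp}1$.

\begin{proposition}\label{prop:conc}
There is a series $B_e$ with $\nr{B_e}4\le\gamma r$ such that
\begin{equation}\label{eq:poisson}
F_e^\sharp(z)=m_e\theta_e^2\ee^{\ii\beta\theta_e}\exp\big(r\langle x_e,z-1\rangle\big)\exp B_e(z).
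\end{equation}
Moreover $4c\le\mu_e\le m_eM$ and $\nr{F_e^\sharp}2\le m_eM\ee^{2Lr}$. For any series $W(z)$, the mass of $WF_e^\sharp$ outside $\cD_e(\mathcal G)$ is at most $3|\mathcal G|\,m_e\nr W2M^{-49}$.
\end{proposition}

\begin{proof}
Since $\ii\beta\cdot(-\ii\eta)=r$, equation \eqref{eq:poisson} holds with
\[
B_e=\Big(\ii\beta\big(\varphi_e-\theta_e-\langle x_e,h\rangle\big)+2\log(q_e/\theta_e)\Big)^\sharp .
\]
We have $5\eta/\rho_0=20L\eta$, so \eqref{eq:shrink}, \eqref{eq:change} and \eqref{eq:basic} give
\[
\nr{B_e}4\le4\beta(20L\eta)^2+80L\eta=0.8\gamma r+0.04\gamma/L\le\gamma r .
\]
Thus $\nr{\exp B_e}4\le M$. The Poisson factor in \eqref{eq:poisson} has norm $1$ at radius $1$ and at most $\ee^{2Lr}$ at radius $2$. This proves the two upper bounds on the norms. The lower bound follows from $\mu_e\ge|F_e^\sharp(1)|=m_e\theta_e^2\ge4c$.

Let $V=W\exp B_e$, so that $\nr V2\le M\nr W2$. The terms of $V$ of degree above $sr/2$ have mass at most $2^{-sr/2}\nr V2\le M^{-50}\nr V2$. Any other term, multiplied by a term $z^\alpha$ of the Poisson factor, can fall outside $\cD_e(\mathcal G)$ only if $|\alpha-rx_e|_{\mathcal G}>sr/2$.

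For each $S\in\mathcal G$, the sum $\sum_{j\in S}\alpha_j$ is Poisson with some mean $\nu\le2Lr$. It deviates from $\nu$ by more than $t=sr/2$ with probability at most
\[
2\exp\Big(-\frac{t^2}{2(\nu+t)}\Big)\le2\exp\Big(-\frac{s^2r}{20L}\Big)=2M^{-50},
\]
by Bernstein's inequality. A union bound over $\mathcal G$ finishes the proof.
\end{proof}

\subsection{The two grouping steps}

\begin{proposition}\label{prop:first}
The first call to \textsc{Group} returns at most $M^2$ centres, and each $x_e$ is within $5s$ of one of them in $\ell^1$.
\end{proposition}

\begin{proof}
The total weight is at most $wM+1$, and each centre removes weight at least $c$. This bounds the number of centres.

Let $\mathcal G$ consist of the sets $\{j:x_e(j)>x_f(j)\}$ for all ordered pairs of types, so that $|\mathcal G|\le w^2$. By \eqref{eq:sep}, distinct types satisfy $|x_e-x_f|_{\mathcal G}\ge50s$, so the sets $\cD_e(\mathcal G)$ are disjoint. Fix $e$. By Propositions~\ref{prop:estF} and~\ref{prop:conc}, the weight of $\cD_e(\mathcal G)$ is at least
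\[
\mu_e-3w^3M^{-49}-M^{-50}\ge3\mu_e/4 .
\]

Consider the operators $R_j=r^{-1}\partial_j-x_e(j)$. By \eqref{eq:ratio}, each index of positive weight satisfies
\begin{equation}\label{eq:markov}
|\hat F^\sharp_\alpha|\,\|v(\alpha)-x_e\|_1\le\sum_j|(R_j\hat F^\sharp)_\alpha| .
\end{equation}
By \eqref{eq:poisson}, $R_jF_f^\sharp=W_{f,j}F_f^\sharp$ with $W_{f,j}=x_f(j)-x_e(j)+r^{-1}\partial_jB_f$. Since $k2^{k-1}\le4^k$, we have $\sum_j\nr{\partial_jB_f}2\le\nr{B_f}4\le\gamma r$. We now sum the right side of \eqref{eq:markov} over $\cD_e(\mathcal G)$, splitting $\hat F^\sharp$ into three parts.
\begin{itemize}
\item The type $e$ contributes at most $\gamma\mu_e$, because $\sum_j\nr{W_{e,j}}1\le\gamma$.
\item For $f\ne e$ we have $\sum_j\nr{W_{f,j}}2\le5L$, and $\cD_e(\mathcal G)$ lies outside $\cD_f(\mathcal G)$. By Proposition~\ref{prop:conc}, these types contribute at most $15Lw^3M^{-49}$.
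\item The error $g=\hat F^\sharp-F^\sharp$ contributes at most $\sum_j\nr{R_jg}1\le3L\nr g2\le3LM^{-50}$.
\end{itemize}
The sum is at most $\gamma\mu_e+M^{-48}\le2\gamma\mu_e$. By Markov's inequality, the indices of $\cD_e(\mathcal G)$ with $\|v(\alpha)-x_e\|_1>s$ have weight at most $2\gamma\mu_e/s\le\mu_e/4$.

The indices with $\|v(\alpha)-x_e\|_1\le s$ therefore have weight at least $\mu_e/2\ge c$, and their points are within $2s$ of each other. The procedure cannot stop before removing one of them. The centre that removes it is within $5s$ of $x_e$.
\end{proof}

\begin{proposition}\label{prop:second}
The second call to \textsc{Group} returns exactly one cell $C_e$ for each type $e$, and
\[
\nr{\hat F_e-F_e}\rho\le M^{-43},\qquad\nr{\hat H_{e,b}-p_{e,b}F_e}\rho\le\ell_bM^{-43}.
\]
\end{proposition}

\begin{proof}
We have $|\cF|\le M^4$. Any two centres $v,v'$ of the first call satisfy $|v-v'|_{\cF}\ge\|v-v'\|_1/2$. By Proposition~\ref{prop:first} and \eqref{eq:sep}, distinct types thus satisfy $|x_e-x_f|_{\cF}\ge45s-10s=35s$.

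Write $\cD_e=\cD_e(\cF)$. By Propositions~\ref{prop:estF} and~\ref{prop:conc}, the weight outside $\bigcup_e\cD_e$ is at most $3wM^{-45}+M^{-50}\le M^{-44}<c$, and each $\cD_e$ has weight at least $4c-M^{-44}\ge c$.

When a centre is chosen, its ball of radius $2s$ must contain the point of a remaining index of some $\cD_e$. The centre is then within $3s$ of $x_e$. Its cell contains $\cD_e$ and meets no other $\cD_f$. So each step removes one whole set $\cD_e$ and leaves the others intact. The procedure continues as long as one of these sets remains. This gives one cell per type.

Let $g=(\hat H_{e,b}-p_{e,b}F_e)^\sharp$. It is made of the estimation error on $C_e$, the part of $(p_{e,b}F_e)^\sharp$ outside $C_e$, and the parts of the other types inside $C_e$. Apply Proposition~\ref{prop:conc} with $W=p_{f,b}^\sharp$, for which $\nr W2\le2\lambda_{f,b}$. We find
\begin{align*}
\nr g1&\le\ell_bM^{-50}+6\ell_bM^{-45}\le\ell_bM^{-44},\\
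\nr g2&\le\nr{\hat H_b^\sharp}2+\nr{(p_{e,b}F_e)^\sharp}2\le\ell_bM^2\ee^{2Lr}.
\end{align*}
H\"older's inequality and $\ee^{2Lr\omega}=M^{1/4}$ give
\[
\nr g{2^\omega}\le\nr g1^{1-\omega}\nr g2^{\omega}\le\ell_bM^{-44+46\omega+1/4}\le\ell_bM^{-43}.
\]
Since $1+\rho/\eta=1+\omega/2\le2^\omega$, the bound on $\hat H_{e,b}$ follows from \eqref{eq:change}. For $g=(\hat F_e-F_e)^\sharp$, taking $W=1$ gives $\nr g1\le M^{-44}$ and $\nr g2\le M^2\ee^{2Lr}$, and the same argument applies.
\end{proof}

\subsection{Recovery of the emitters}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:shrink} and \eqref{eq:basic}, $\nr{\theta_e/q_e}\rho\le2$ and $\beta\nr{\varphi_e-\theta_e}\rho\le16L\beta\rho=\gamma r$. As $|\ee^{\ii\beta\theta_e}|=1$, we get $\nr{1/F_e}\rho\le4\theta_e^{-2}M\le M^2$. By Proposition~\ref{prop:second}, $\hat F_e$ is invertible and $\nr{1/\hat F_e}\rho\le2M^2$. Now
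\[
\frac{\hat H_{e,b}}{\hat F_e}-p_{e,b}=\frac{(\hat H_{e,b}-p_{e,b}F_e)-p_{e,b}(\hat F_e-F_e)}{\hat F_e},
\]
and setting $h_*=0$ does not increase norms. Therefore
\begin{equation}\label{eq:p}
\nr{\hat p_{e,b}-p_{e,b}}\rho\le6\ell_bM^{-41}\le\ell_bM^{-40}.
\end{equation}

\emph{Sub-alphabets, rates and multiplicities.} Every used symbol has $\ell_b\le2w\Lambda_b$. The error on $\lambda_{e,b}$ is thus below $\Lambda_b/(8L^2)$, and \eqref{eq:scale} gives $\hat A_e=A_e$. For $b\in A_e$ we have $\ell_b\le2wL\lambda_{e,b}$, so the right side of \eqref{eq:p} is at most $M^{-39}\lambda_{e,b}$. In particular $\hat\lambda_{e,b}$ has relative error at most $M^{-39}\le\varepsilon$. Since $|F_e(0)|=m_e\theta_e^2$, the number $|\hat F_e(0)|\Lambda_a^2/\hat\lambda_{e,a}^2$ is within $wM^{-38}<1/2$ of $m_e$. Hence $\hat m_e=m_e$.

\emph{Laws.} Consider the product defining $G_e$ in \eqref{eq:rebuild}, at radius $\rho$. The distances of its factors from $1$ sum to at most $2L\rho$. By \eqref{eq:p}, the errors on its factors sum to at most
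\[
\rho K\sum_b\ell_bM^{-40}\le(1+wL)M^{-40}\le M^{-39}.
\]
Any product of true or estimated factors from distinct slots thus has norm at most $2$, and telescoping gives $\nr{\hat G_e-G_e}\rho\le2M^{-39}$. For $b\in A_e$ we also have $\nr{\hat p_{e,b}/\hat\lambda_{e,b}-p_{e,b}/\lambda_{e,b}}\rho\le6M^{-39}$. Hence, before truncation, $\nr{\hat G_{e,b}-G_{e,b}}\rho\le M^{-38}$.

For a polynomial $g(h)$, the coefficients of $g(z-1)$ have $\ell^1$ norm at most $\nr g2$. Assumption $(\mathcal R)$ says that $\nr{G_{e,b}}4\le\ee^L$. Treating the degrees up to $d_0$ and above $d_0$ separately, we obtain
\[
\|\hat P^e_b-P^e_b\|_1\le(2/\rho)^{d_0}M^{-38}+2^{-d_0}\ee^L\le\varepsilon .
\]

\emph{Conclusion.} The pass for the reference symbol $a$ recovers every type that uses $a$, with its multiplicity and its exact sub-alphabet. Each type is output in exactly one pass, that of the first symbol of $A_e\cap\A_0$. The output therefore has one item per emitter.

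The algorithm handles polynomials of degree at most $3D+3$ in at most $2n^2+1$ variables, and the quotients are needed only up to degree $d_0\le D$. There are $n^{O(D)}$ indices, and both calls to \textsc{Group} take time polynomial in this number. With Proposition~\ref{prop:moments}, the total cost is $Tn^{O(D)}\le T\,T_0$.
\end{proof}

\end{document}
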